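\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Learning the Positions in CountSketch\\ with the Optimal Number of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

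\begin{document}
\maketitle

\begin{abstract}
We study low-rank approximation with a CountSketch whose non-zero positions are learned from sample inputs. Liu et al.\ (2020) proved that learned positions beat random ones by a constant factor on two particular distributions. Li et al.\ (2023) obtained a $(1+\eps)$-approximation of rank $k$ with $O(\beta(k\log k+k/\eps))$ rows when the ridge leverage scores are known up to a factor $\beta$. We give a guarantee for every distribution. From at most $2k$ training matrices, our algorithm learns a CountSketch with $O(\kappa+k/\eps)$ rows, where $\kappa\le 4k^2$ measures how hard the leverage scores are to predict. We also prove a matching lower bound. Both distributions of Liu et al.\ have $\kappa=O(k)$, and the setting of Li et al.\ has $\kappa=O(\beta k)$. Thus the logarithm disappears, and $\beta$ no longer multiplies $1/\eps$. The main tool is a subspace embedding of dimension $O(k/\eps^2)$ that has one non-zero per column and depends on the subspace only through a ranking of its leverage scores.
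\end{abstract}

\section{Introduction}
Indyk, Vakilian and Yuan~\cite{IVY} proposed training the sketch matrix used for low-rank approximation (LRA). The inputs $A$ are drawn from an unknown distribution, and a sparse matrix $S$ is fitted to a few of them. Each later input is then approximated inside the row space of $SA$. The sparsest choice of $S$ is a CountSketch, which hashes every row of $A$ to a single bucket. A random hash function needs $\Omega(k^2)$ buckets for rank $k$, since a single collision between important rows can ruin the solution.

Liu, Liu, Vakilian, Wan and Woodruff~\cite{Liu} suggested learning the hash function itself. Their main theorem concerns sketches with $k$ rows and two distributions with (almost) orthogonal rows: a spiked covariance model in dimension at least of order $n^6$, and a Zipfian model. On both, a greedy choice of positions has at most $1-\eta$ times the error of a random choice, for a constant $\eta>0$. The strongest later guarantee we know of is due to Li, Lin, Liu, Vakilian and Woodruff~\cite[Theorem 5.1]{Li}. Suppose the ridge leverage scores of a reference matrix bound those of the input up to a factor $\beta$. Then $O(\beta(k\log k+k/\eps))$ rows give a $(1+\eps)$-approximation. This bound comes from a row sampling matrix~\cite{CMM} that is appended to the CountSketch.

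These results leave three questions. What can be guaranteed on an arbitrary distribution, where some important rows appear in unforeseen places? Is the factor $\log k$ necessary? How many training matrices are needed? The logarithm is a real obstacle for sampling. If each of $k$ directions is spread evenly over its own unknown set of rows, all scores are equal, and a sample must be as large as the coupon collector's to meet every set.

\paragraph{Our Results.}
We attach to each distribution $\D$ a number $\kappa=\kappa(\D)$, defined in Section~\ref{sec:prelim}. A simple algorithm learns a CountSketch with $O(\kappa+k/\eps)$ rows that gives a $(1+\eps)$-approximation with probability $0.99$ (Theorem~\ref{thm:main}). No sketch with one non-zero per column does better as a function of $\kappa$, $k$ and $\eps$, even if its values are learned too. For constant $\eps$, the number of training matrices is also optimal (Theorem~\ref{thm:lower}).

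\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Inputs} & \textbf{Earlier guarantee} & \textbf{Rows for $1+\eps$ here}\\\hline
Spiked covariance & $(1-\eta)\times$ random, if $d=\Omega(n^6\ell^2)$ \cite{Liu} & $O(k/\eps)$, if $d\ge4k$\\\hline
Zipfian & $(1-\eta)\times$ random \cite{Liu} & $O(k/\eps)$\\\hline
Scores known up to $\beta$ & $O(\beta k\log k+\beta k/\eps)$ rows \cite{Li} & $O(\min\{\beta k,k^2\}+k/\eps)$\\\hline
Any distribution & $O(k^2+k/\eps)$ rows, without learning & $O(\kappa+k/\eps)$, tight\\\hline
\end{tabular}
\end{center}

On the two distributions of~\cite{Liu}, we recover the comparison with random positions, with explicit ratios $1-\eta$ that can be arbitrarily small (Corollary~\ref{cor:models}). Our learner is different from their greedy search, and we make no new claim about that search.

The upper bounds rest on a subspace embedding theorem (Theorem~\ref{thm:embed}). Given constant-factor estimates of the leverage scores of a $k$-dimensional subspace, one can place a single $\pm1$ in each column and obtain distortion $\eps$ with $O(k/\eps^2)$ rows. The corresponding result of~\cite[Theorem 6.1]{Li} reserves a bucket for every coordinate of leverage at least $\eps/k$, and there can be $k^2/\eps$ of these.

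\paragraph{Additional Related Work.}
CountSketch was brought to numerical linear algebra by Clarkson and Woodruff~\cite{CW}. Reserving buckets for items predicted to be heavy appears in~\cite{Hsu,Li}. Few-shot training of the values of a sketch is studied in~\cite{IWW}. Uniform convergence bounds for learned sketches~\cite{BIW,SO} are at least linear in the number $n$ of input rows, whereas our sample size does not depend on $n$.

Embeddings of dimension $O(k/\eps^2)$ are known when more non-zeros or more information are allowed. Oblivious ones use $O(\eps^{-1}\log k)$ non-zeros per column~\cite{Heidary}; see~\cite{HRT} for obstructions at constant sparsity. The score-dependent embedding of~\cite{CDD} uses $\max\{1,\tilde O(l/\eps)\}$ non-zeros in a column of leverage $l$. The row selection of~\cite{BSS} needs the subspace itself, which a learner does not have.

Our norm estimate follows the light/heavy method of Kahn and Szemer\'edi~\cite{FKS,FO}. The closest earlier use is by Tikhomirov~\cite{Tik}, who adapts that method to a fixed subspace through an entropy bound for level sets. We instead describe the large coordinates by the updates of a perceptron~\cite{Nov} run on the realized hash, in the spirit of sample compression~\cite{LW}.

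\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Inputs are matrices $A\in\R^{n\times d}$, and $1\le k\le\min\{n,d\}$. We write $\norm\cdot$ for the Euclidean and operator norms, and $x_+$ for the coordinatewise positive part. The letters $C,C_0,C_1,\dots$ and all implied constants are absolute, and $C$ may change from line to line.

\paragraph{CountSketch.}
A CountSketch has one non-zero entry $g_i\in\{\pm1\}$ in column $i$. The row $\pi(i)$ holding it is the \emph{bucket} of $i$. In the classical CountSketch, all buckets and signs are independent and uniform.

\paragraph{Problem Definition.}
Let $A_k$ be a best rank-$k$ approximation of $A$, and put
\[
\OPT(A)=\norm{A-A_k}_F^2,\qquad
\cost(S,A)=\min_{\rank X\le k,\ \row(X)\subseteq\row(SA)}\norm{A-X}_F^2 .
\]
This is the objective in the theorems of~\cite{Liu,Li}. We say that $S$ \emph{succeeds} on $A$ if $\cost(S,A)\le(1+\eps)\OPT(A)$. A learner receives independent samples from $\D$ and outputs $S$, which is then tested on a fresh $A\sim\D$.

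\paragraph{Scores and Their Predictability.}
Let $A$ have non-zero singular values $\sigma_j$, with left singular vectors given by the columns of $U$. Set $\lambda=\OPT(A)/k$. The \emph{head scores} and the ridge leverage scores~\cite{CMM} of $A$ are
\[
h_i(A)=\sum_{j:\ \sigma_j^2>\lambda}U_{ij}^2,\qquad
\tau_i(A)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}U_{ij}^2 .
\]
Clearly $h_i\le\min\{1,2\tau_i\}$. Both vectors have sum at most $2k$, because the indices $j>k$ contribute at most $k$.

\begin{definition}
For a distribution $\D$ on $\R^{n\times d}$, let
\[
\kappa(\D)=\min_{p\in[0,1]^n}\Big\{\norm p_1+\big(\E_{A\sim\D}\norm{(h(A)-p)_+}_1\big)^2\Big\}.
\]
\end{definition}

Here $p$ is a prediction of the scores. Predicted mass is charged linearly and unpredicted mass quadratically. Taking $p=0$ or $p=\mathbf 1$ gives $\kappa\le\min\{4k^2,n\}$. If $\tau(A)\le\beta\tau(\bar A)$ almost surely for some reference matrix $\bar A$, then $\kappa\le4\beta k$. The bound $\kappa=O(\beta k)$ survives even if $O(\sqrt k)$ arbitrary rows of each input violate this inequality.

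\section{High-Level Description of the Method}
\subsection{Learning a Sorted CountSketch}
Independent hashing overloads a few buckets. We prevent this by sorting the rows and forbidding collisions inside each block of the sorted order.

\begin{definition}[Sorted CountSketch]
Let $p\in\R_{\ge0}^n$ and let $m\ge1$ be an integer. List $[n]$ in any non-increasing order of $p$. Cut the list into consecutive blocks $P_0,P_1,\dots$ of size $m$, the last of which may be shorter.
\begin{itemize}
\item Each index in $P_0$ receives a private bucket.
\item There are $m$ further \emph{shared} buckets, labeled by $[m]$. Each block $P_r$ with $r\ge1$ is mapped into them by an independent, uniformly random injection.
\item The signs are uniform and independent of each other and of the buckets.
\end{itemize}
We call the resulting $2m\times n$ matrix a sorted CountSketch for $(p,m)$.
\end{definition}

\begin{algorithm}[H]
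\caption{\textsc{Learn-Positions}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $k$, $m$, and samples $A^{(1)},\dots,A^{(N)}\sim\D$, where $N=\min\{\lceil\sqrt m\rceil,2k\}$
\STATE $p_i\gets\max_{t\le N}h_i(A^{(t)})$ for every $i\in[n]$
\STATE \textbf{return} a sorted CountSketch for $(p,m)$
\end{algorithmic}
\end{algorithm}

Training takes $N$ singular value decompositions and one sort. Applying the sketch takes time linear in the number of non-zeros of the input.

\subsection{Provable Guarantees for Arbitrary Distributions}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\D$ be any distribution on $\R^{n\times d}$, let $0<\eps\le1$, and let $S$ be the output of Algorithm~\ref{alg}. Over the samples, the randomness of $S$, and a fresh $A\sim\D$,
\[
\Pr\big[\cost(S,A)>(1+\eps)\OPT(A)\big]\le C\Big(\frac{\kappa(\D)+k/\eps}{m}\Big)^{1/4}.
\]
In particular, $O(\kappa(\D)+k/\eps)$ rows give success probability $0.99$.
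\end{theorem}

By Markov's inequality, with probability $0.9$ the learner then outputs one fixed matrix that succeeds on $90\%$ of $\D$. The next theorem shows that neither the number of rows nor the number of samples can be reduced in general.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1/2$ and let $\kappa_0$ be an integer with $k\le\kappa_0\le k(k-1)/2$. Consider real sketches with $M$ rows and at most one non-zero per column.
\begin{enumerate}
\item There is a distribution with $\kappa(\D)\le\kappa_0$ on which success probability $1/2$ requires $M>\max\{\kappa_0/2,\ k/(12\eps)\}$, even if $\D$ is known.
\item Suppose $t=\lceil8\sqrt M\rceil\le k$ and $n\ge\kappa_0+2M$. A learner that has success probability at least $1/2$ for every $\D$ with $\kappa(\D)\le\kappa_0$ needs more than $\kappa_0/(8t)$ samples. For $M=O(\kappa_0)$ this is $\Omega(\sqrt M)$.
\end{enumerate}
\end{theorem}

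Theorem~\ref{thm:main} is derived from two statements about a fixed prediction $p$.

\begin{theorem}\label{thm:embed}
Let $U\in\R^{n\times k}$ have orthonormal columns and rows $u_i$, and let $S$ be a sorted CountSketch for $(p,m)$. Put $T=\norm p_1$ and $\Delta=\sum_i(\norm{u_i}^2-p_i)_+$. If $m\ge T+\Delta^2+k$, then
\[
\E\norm{U^\top S^\top SU-I}\le C\sqrt{\frac{T+\Delta^2+k}{m}} .
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $A$ and $\eps>0$, and let $S$ be a sorted CountSketch for $(p,m)$. Put $T=\norm p_1$ and $\Delta=\norm{(h(A)-p)_+}_1$. Then
\[
\Pr\big[\cost(S,A)>(1+\eps)\OPT(A)\big]\le C\Big(\frac{\sqrt T+\Delta+\sqrt k}{\sqrt m}+\frac k{\eps m}\Big).
\]
\end{theorem}

\emph{Proof outline.} Sorting guarantees that every shared bucket has predicted load at most $T/m$. After decoupling, Theorem~\ref{thm:embed} reduces to bounding a bilinear form summed over the pairs $(i,\pi(i))$. Small terms are handled by a net, and very unbalanced terms by the load bound. The remaining terms live on logarithmically many scales, and a separate union bound at each scale would lose a logarithm. We approximate a test vector by a perceptron whose step size halves from scale to scale. Every step decreases the same potential, so all scales share one budget of description length. This is carried out in Appendix~\ref{app:embed}.

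Theorem~\ref{thm:fixed} uses the embedding only at constant distortion, and only for the directions with $\sigma_j^2>\lambda$. All dependence on $\eps$ comes from second moments that do not involve $p$, which is why the two terms add. A leave-one-out argument then shows that the coordinatewise maximum is a good prediction (Appendix~\ref{app:lra}). Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Worst-Case Guarantee and the Earlier Models}
\paragraph{Worst-Case Inputs.}
Every ordering is non-increasing for $p=0$, and then $\Delta\le2k$. So by Theorem~\ref{thm:fixed}, whatever the training data were, $m=O(k^2+k/\eps)$ suffices for any fixed input. No random sketch has to be appended.

\paragraph{Scores Known up to a Factor.}
Given a reference matrix $\bar A$ as in~\cite{Li}, sort by $\tau(\bar A)$. This ordering is also valid for $p=2\beta\tau(\bar A)$. If $\tau(A)\le\beta\tau(\bar A)$, then $T\le4\beta k$ and $\Delta=0$. Hence $O(\min\{\beta k,k^2\}+k/\eps)$ rows suffice, with no further training data.

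\begin{remark}
In~\cite[Theorem 5.1]{Li}, the inequality between the scores is printed with the two matrices exchanged. We use the direction that oversampling requires. That theorem also lists a variant for normalized score vectors at small constant total variation distance. We do not compare with it, because as printed it conflicts with Lemma~\ref{lem:birthday}. Moving a constant fraction of $k$ identity rows to random, previously zero positions already forces $\Omega(k^2)$ buckets.
\end{remark}

\paragraph{The Two Distributions of~\cite{Liu}.}
In both models, the norm of each row is fixed but unknown to the learner.
\begin{itemize}
\item \textbf{Spiked covariance.} The rows have independent uniform directions. Some $s<k$ of them have norm $\ell>1$, and the others have norm $1$.
\item \textbf{Zipfian.} The rows are orthogonal and fall into groups $i=1,2,\dots$. Group $i$ consists of $2^{i+1}$ rows of squared norm $n^2/4^i$.
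\end{itemize}

\begin{corollary}\label{cor:models}
The Zipfian model, and the spiked model with $d\ge4k$, have $\kappa=O(k)$. Hence Algorithm~\ref{alg} succeeds on them with $O(k/\eps)$ rows. Moreover, let $M\ge k\ge2$ and let $S_C$ be a classical CountSketch with $M$ rows. One can learn a CountSketch $S_L$ with at most $M$ rows such that, with probability $0.99$,
\[
\frac{\cost(S_L,A)}{\E\,\cost(S_C,A)}=
\begin{cases}
O\big(nM/(\ell^2s^2)\big)&\text{in the spiked model, if $s\ge2$ and $d\ge4M$,}\\
O\big(M/(k\log k)\big)&\text{in the Zipfian model.}
\end{cases}
\]
\end{corollary}

The expectation is over $S_C$ and $A$; the proofs in~\cite{Liu} also compare with an expected cost. The corollary is proved in Appendix~\ref{app:models}.

\paragraph{Conclusion.}
A learned ranking of the rows is enough to reach the optimal size $\Theta(\kappa+k/\eps)$. Optimality here is over the class of distributions with a given $\kappa$, and a particular distribution may admit a smaller sketch. We have not optimized the constants or the dependence on the failure probability, and we report no experiments.

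\appendix
\section{Preliminaries: Known Results and Basic Properties}
We use the following published facts.

\begin{lemma}[{\cite[Sections 4.2 and 4.4]{Ver}}]\label{lem:sphere}
There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\R^k$ such that $\norm Z\le2\max_{v,v'\in\mathcal N}v^\top Zv'$ for all $Z\in\R^{k\times k}$.
\end{lemma}

\begin{lemma}[{Net theorem for halfspaces; \cite{HW}, \cite[Chapter 10]{Mat}}]\label{lem:net}
Consider a probability measure on finitely many points of $\R^D$, and let $0<\zeta\le1/2$. Some $O(D\zeta^{-1}\log(1/\zeta))$ of the points meet every open halfspace of measure greater than $\zeta$.
\end{lemma}

\begin{lemma}[{Special case of \cite[Theorem 4.6.1]{Ver}}]\label{lem:subg}
If $W\in\R^{n'\times d}$ has independent uniformly random unit rows, then $\norm W\le\sqrt{n'/d}+C_2$ with probability at least $1-2e^{-d}$.
\end{lemma}

The next lemma collects basic properties of the sketch. Its first part is the slot argument familiar from scheduling~\cite{ST}, and its third part is the usual matrix product bound for CountSketch. From now on, $\omega=e/m$.

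\begin{lemma}\label{lem:basic}
A sorted CountSketch for $(p,m)$ has the following properties.
\begin{enumerate}
\item Every shared bucket $j$ satisfies $\sum_{i:\pi(i)=j}p_i\le\norm p_1/m$.
\item For distinct $i_1,\dots,i_t\notin P_0$ and any $j_1,\dots,j_t\in[m]$,
\begin{equation}\label{eq:spread}
\Pr[\pi(i_1)=j_1,\dots,\pi(i_t)=j_t]\le\omega^t .
\end{equation}
\item For fixed matrices $G,H$ with $n$ rows,
\begin{equation}\label{eq:amm}
\E\norm{G^\top(S^\top S-I)H}_F^2\le\tfrac2m\norm G_F^2\norm H_F^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A shared bucket holds at most one index of each $P_r$, and its $p$-value is at most the average over $P_{r-1}$. Summing over $r\ge1$ gives the first part.

For the second part, independence lets us assume that all indices lie in one block. The probability is then $0$ or $1/(m(m-1)\cdots(m-t+1))$. The geometric mean of these $t$ factors is at least $(m!)^{1/m}\ge m/e$.

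For the third part, write the rows as vectors $G_i,H_i$. The products $g_ig_{i'}$ with $i<i'$ are orthonormal, so the left side equals
$\sum_{i<i'}\Pr[\pi(i)=\pi(i')]\,\norm{G_iH_{i'}^\top+G_{i'}H_i^\top}_F^2$.
Each probability is at most $1/m$, and each squared norm is at most $2\norm{G_i}^2\norm{H_{i'}}^2+2\norm{G_{i'}}^2\norm{H_i}^2$.
\end{proof}

\section{Missing Proofs for the Subspace Embedding}\label{app:embed}
\subsection{A norm bound for hashing with bounded load}

\begin{lemma}\label{lem:key}
Let $\mathcal I$ be a finite set and let $L\ge k/m$. Let $u_i$ $(i\in\mathcal I)$ and $b_j$ $(j\in[m])$ be vectors in $\R^k$, and let $q_i$ be numbers, such that
\[
\sum_iu_iu_i^\top\preceq I,\qquad\sum_jb_jb_j^\top\preceq I,\qquad\norm{u_i}^2\le q_i,\qquad\norm{b_j}^2\le L .
\]
Let $\pi:\mathcal I\to[m]$ be a random map that satisfies~\eqref{eq:spread} and always has $\sum_{i:\pi(i)=j}q_i\le L$ for all $j$. Let $g_i$ be independent uniform signs, independent of $\pi$. Then
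\[
\E\Big\lVert\sum_ig_iu_ib_{\pi(i)}^\top\Big\rVert\le C\sqrt L .
\]
\end{lemma}

The proof takes up the rest of this subsection.

\paragraph{Setup.}
Discard the indices with $q_i=0$. Put $K=mL$, so that $K\ge k\ge1$ and $\sum_iq_i\le K$. Call the elements of $V=\mathcal I\sqcup[m]$ \emph{vertices}. Give each vertex a vector of norm at most $1$ in $\R^{2k}$, and a mass:
\[
\phi_i=(u_i/\sqrt{q_i},\,0),\quad\mu_i=q_i/K;\qquad\phi_j=(0,\,b_j/\sqrt L),\quad\mu_j=L/K=1/m .
\]
Thus $\mu(\mathcal I)\le1$ and $\mu([m])=1$. For $\psi\in\R^{2k}$ and $y\in V$, write $\psi(y)=\langle\psi,\phi_y\rangle$. For a \emph{pair} $f=(i,j)\in\mathcal I\times[m]$, define
\[
z_\psi(f)=\sqrt{q_i}\,|\psi(i)\psi(j)|,\qquad\low_\psi(f)=\min\{|\psi(i)|,|\psi(j)|\}.
\]
The hypotheses and definitions give
\begin{equation}\label{eq:energy}
\sum_{y\in V}\mu_y\psi(y)^2\le\frac{\norm\psi^2}K,\qquad\omega q_i=eK\mu_i\mu_j .
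\end{equation}
Let $X=\{(i,\pi(i)):i\in\mathcal I\}$. For a fixed set $F$ of pairs and a fixed function $\chi\ge0$ on pairs, expanding the product and applying~\eqref{eq:spread} yields
\begin{equation}\label{eq:product}
\E\Big[\mathbf 1_{F\subseteq X}\prod_{f\in X\setminus F}(1+\chi(f))\Big]\le\omega^{|F|}\exp\Big(\omega\sum_f\chi(f)\Big).
\end{equation}

Let $\Theta=\{\sqrt K(v,v'):v,v'\in\mathcal N\}$. Each $\theta\in\Theta$ has $\norm\theta^2=2K$ and $|\theta(y)|\le\sqrt K$ for all $y$. Also $\langle u_i,v\rangle\langle b_j,v'\rangle=(\sqrt L/K)\sqrt{q_i}\,\theta(i)\theta(j)$. By Lemma~\ref{lem:sphere}, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\max_{\theta\in\Theta}\sum_{(i,j)\in X}g_i\sqrt{q_i}\,\theta(i)\theta(j)=O(K).
\end{equation}
For a given $\theta$, call a pair \emph{light} if $z_\theta\le1$, \emph{critical} if $1<z_\theta\le\low_\theta^2$, and \emph{unbalanced} otherwise. We bound the three parts of the sum separately.

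\paragraph{1. Light pairs.}
For $|z|\le1$ we have $\cosh z\le1+z^2$. By~\eqref{eq:product} with $F=\emptyset$, the exponential of the light part has expectation at most $\exp(\omega\sum_fz_\theta(f)^2)$. By~\eqref{eq:energy},
\[
\omega\sum_fz_\theta(f)^2=eK\Big(\sum_i\mu_i\theta(i)^2\Big)\Big(\sum_j\mu_j\theta(j)^2\Big)\le eK,
\]
since the two factors have sum at most $2$. By Jensen's inequality, the expected maximum of the light part is at most $eK+\ln|\Theta|=O(K)$.

\paragraph{2. Unbalanced pairs.}
Here $z_\theta>\low_\theta^2$, so $\low_\theta<\sqrt{q_i}\max\{|\theta(i)|,|\theta(j)|\}$. Hence $z_\theta(i,j)\le q_i(\theta(i)^2+\theta(j)^2)$. By the load bound, the unbalanced pairs of $X$ contribute at most
\[
\sum_iq_i\theta(i)^2+L\sum_j\theta(j)^2=K\sum_y\mu_y\theta(y)^2\le2K .
\]

\paragraph{3. Critical pairs: describing the test vector.}
Let $a_*=\lfloor\log_2\sqrt K\rfloor$. A critical pair has $1<\low_\theta\le\sqrt K$. It therefore has a unique \emph{level} $a\in\{0,\dots,a_*\}$ with $2^a<\low_\theta\le2^{a+1}$, and it satisfies $z_\theta\le4^{a+1}$. Put $\delta_a=2^{a-2}$.

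Apply Lemma~\ref{lem:net} to the points $\phi_y$, the measure $\mu/\mu(V)$, and $\zeta=8^{-a}/4$. Since $\mu(V)\le2$, we obtain a deterministic set $\Omega_a\subseteq V$ of size $O(K16^a)$ such that, for every $\psi$,
\begin{equation}\label{eq:net}
|\psi(y)|\le\delta_a\text{ for all }y\in\Omega_a\quad\Longrightarrow\quad\mu\{y:|\psi(y)|>\delta_a\}\le8^{-a}.
\end{equation}
Define the set of \emph{candidate} pairs
\[
\mathcal C_a(\psi)=\big\{(i,j):\sqrt{q_i}\,(|\psi(i)|+2^{a+1})(|\psi(j)|+2^{a+1})>1\big\}.
\]
Its size is at most the sum, over all pairs, of the square of the expression in this definition. If $\norm\psi^2\le8K$, then~\eqref{eq:energy} and the triangle inequality in $L^2(\mu)$ give
\begin{equation}\label{eq:cand}
\omega|\mathcal C_a(\psi)|\le eK(\sqrt8+2^{a+1})^4=O(K16^a).
\end{equation}

A \emph{record of level $a$} is a sequence $c=(c_{a_*},\dots,c_a)$ built as follows, starting from $\psi_{a_*+1}=0$. At stage $b=a_*,\dots,a$, a \emph{slot} is either a vertex of $\Omega_b$, or a pair of $\mathcal C_b(\psi_{b+1})$ together with one of its two endpoints. In both cases, the slot $\sigma$ names a vertex $y(\sigma)$. The entry $c_b$ assigns an integer to each slot, and it determines
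\[
\psi_b=\psi_{b+1}+\delta_b\sum_\sigma c_b(\sigma)\phi_{y(\sigma)} .
\]
We require $\norm{\psi_b}^2\le8K$ for all $b$, and $\sum_b\norm{c_b}_1\le32K$. The set of records is finite and does not depend on $\pi$.

Let $F(c)$ be the set of pairs that carry a non-zero integer at some stage, so $|F(c)|\le\sum_b\norm{c_b}_1$. Give the record the weight
\[
W(c)=\prod_bt_b^{\norm{c_b}_1},\qquad t_b=256^{-(b+1)} .
\]

\begin{claim}\label{clm:count}
The records of level $a$ satisfy $\sum_cW(c)\,\omega^{|F(c)|}\le\exp(C_1K16^{-a})$.
\end{claim}
\begin{proof}
Fix the stages before $b$, and call a pair \emph{old} if it has already carried a non-zero integer. There are at most $32K$ old pairs. We sum $t_b^{\norm{c_b}_1}$ over all integer vectors $c_b$, with a factor $\omega$ for each pair used for the first time. This sum factorizes over the pairs and over $\Omega_b$.

For $t\le1/3$ we have $\sum_{x\in\mathbb Z}t^{|x|}\le1+3t$ and $(1+3t)^2\le1+9t$. So an old pair contributes a factor of at most $1+9t_b$, any other pair at most $1+9\omega t_b$, and a vertex of $\Omega_b$ at most $1+3t_b$. By~\eqref{eq:cand}, the product is at most
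\[
\exp\Big(t_b\big(288K+9\omega|\mathcal C_b(\psi_{b+1})|+3|\Omega_b|\big)\Big)\le\exp(CK16^{-b}).
\]
Sum out $c_a,c_{a+1},\dots,c_{a_*}$ in this order.
\end{proof}

\begin{claim}\label{clm:perceptron}
For every outcome of $\pi$ and every $\theta\in\Theta$, there is a record $c$ of level $0$ such that
\begin{enumerate}
\item $F(c)\subseteq X$;
\item $\sum_b4^b\norm{c_b}_1\le32K$;
\item for every $b$, we have $|\theta(y)-\psi_b(y)|\le\delta_b$ whenever $y\in\Omega_b$ or $y$ is an endpoint of a critical pair of $X$ (of any level).
\end{enumerate}
\end{claim}
\begin{proof}
Start with $\psi=0$ and run the stages $b=a_*,\dots,0$. In stage $b$, as long as some vertex $y$ listed in item 3 has $|\theta(y)-\psi(y)|>\delta_b$, add $\operatorname{sign}(\theta(y)-\psi(y))\,\delta_b\phi_y$ to $\psi$. Let $\psi_b$ be the vector at the end of the stage.

Since $\norm{\phi_y}\le1$, each step lowers $\norm{\theta-\psi}^2$ by at least $2\delta_b^2-\delta_b^2=4^b/16$. This quantity starts at $2K$. So every stage ends, and the numbers $N_b$ of steps satisfy $\sum_b4^bN_b\le32K$. Moreover $\norm{\theta-\psi}\le\norm\theta$ throughout, which gives $\norm\psi^2\le8K$.

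It remains to assign each step to a slot. At the start of stage $b$, every endpoint $y$ of a critical pair of $X$ has $|\theta(y)-\psi_{b+1}(y)|\le2^{b+1}$. For $b=a_*$ this holds because $\sqrt K<2^{a_*+1}$, and otherwise it follows from the previous stage. As $z_\theta>1$, every critical pair of $X$ lies in $\mathcal C_b(\psi_{b+1})$. Thus each step can be assigned to a slot of $\Omega_b$ or to a slot of a pair of $X$. Let $c_b(\sigma)$ be the signed number of steps assigned to $\sigma$. Then $\norm{c_b}_1\le N_b$.
\end{proof}

\paragraph{4. Critical pairs: one exponential moment per level.}
Let $\alpha_a=(a+1)/(16\cdot4^a)$. For a record $c$ of level $a$ with final vector $\psi=\psi_a$, define
\[
w_c(f)=\begin{cases}\alpha_az_\psi(f)&\text{if }\frac12\le z_\psi(f)\le8\cdot4^a\text{ and }2^{a-1}\le\low_\psi(f)\le2^{a+2},\\0&\text{otherwise,}\end{cases}
\]
and put $\Lambda_c=\omega\sum_f(e^{w_c(f)}-1)$.

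The inequality $e^{\alpha_az}\le3z$ holds at $z=1/2$ and at $z=8\cdot4^a$. By convexity it holds between them. Hence $e^{w_c}-1\le w_ce^{w_c}\le3\alpha_az_\psi^2$. Every pair with $w_c\neq0$ has an endpoint $y$ with $2^{a-1}\le|\psi(y)|\le2^{a+2}$. Summing over the other endpoint by~\eqref{eq:energy}, and using $\norm\psi^2\le8K$, we get
\begin{equation}\label{eq:mean}
\Lambda_c\le3e\,\alpha_aK\cdot8\cdot4^{a+2}\,\mu\{y:|\psi(y)|\ge2^{a-1}\}.
\end{equation}
Now consider the following random variable, which does not depend on $\theta$:
\[
\Phi_a=e^{-C_1K16^{-a}}\sum_{c\text{ of level }a}W(c)\,\mathbf 1_{F(c)\subseteq X}\exp\Big(\sum_{f\in X\setminus F(c)}w_c(f)-\Lambda_c\Big).
\]
By~\eqref{eq:product} and Claim~\ref{clm:count}, $\E\Phi_a\le1$. In particular, $\E\ln(1+\Phi_a)\le1$.

Fix $\pi$ and $\theta$. Take $c$ from Claim~\ref{clm:perceptron}, and let $c^a=(c_{a_*},\dots,c_a)$, which is a record of level $a$. Let $f\in X$ be critical of level $a$. At both of its endpoints, $|\psi_a|/|\theta|\in[3/4,5/4]$. So $f$ meets both conditions in the definition of $w_{c^a}$, and $z_\theta(f)\le2w_{c^a}(f)/\alpha_a$.

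We bound each such pair inside $F(c^a)$ by $4^{a+1}$. For the others, we use that the term of $c^a$ in $\Phi_a$ is at most $\Phi_a$. This gives
\begin{align*}
\sum_{\substack{f\in X\text{ critical}\\\text{of level }a}}z_\theta(f)\le{}&4^{a+1}\sum_{b\ge a}\norm{c_b}_1+\frac{2\ln256}{\alpha_a}\sum_{b\ge a}(b+1)\norm{c_b}_1\\
&+\frac2{\alpha_a}\Big(C_1K16^{-a}+\Lambda_{c^a}+\ln(1+\Phi_a)\Big).
\end{align*}
We sum over $a$, one term at a time.
\begin{itemize}
\item The sequence $4^a/(a+1)$ at least doubles at each step, so $\sum_{a\le b}1/\alpha_a\le32\cdot4^b/(b+1)$. The first two terms therefore sum to $O(\sum_b4^b\norm{c_b}_1)=O(K)$.
\item We have $\sum_aK16^{-a}/\alpha_a=O(K)$.
\item By~\eqref{eq:net} applied to $\theta-\psi_a$, we have $\mu\{|\psi_a|\ge2^{a-1}\}\le\mu\{|\theta|\ge2^{a-2}\}+8^{-a}$. With~\eqref{eq:mean}, this gives
\[
\sum_a\frac{\Lambda_{c^a}}{\alpha_a}\le CK\sum_a\Big(4^a\mu\{|\theta|\ge2^{a-2}\}+2^{-a}\Big)\le CK\Big(\frac{64}3\sum_y\mu_y\theta(y)^2+2\Big)=O(K).
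\]
\item The sum $\sum_a\ln(1+\Phi_a)/\alpha_a$ does not depend on $\theta$, and its expectation is $O(4^{a_*})=O(K)$.
\end{itemize}
The first three bounds hold for every $\pi$ and $\theta$. So the expected maximum of the critical part is $O(K)$. This proves~\eqref{eq:goal} and Lemma~\ref{lem:key}.\qed

\subsection{Proof of Theorem~\ref{thm:embed}}
Put $L=2(T+\Delta^2+k)/m\le2$ and $q_i=2p_i$. Call $i$ \emph{regular} if $\norm{u_i}^2\le q_i$. An irregular index has $\norm{u_i}^2\le2(\norm{u_i}^2-p_i)$, so the irregular rows have total squared norm at most $2\Delta$.

For $r\ge1$, let $Y_r\in\R^{m\times k}$ be the sum of $g_ie_{\pi(i)}u_i^\top$ over the regular $i\in P_r$. Let $Z_r$ be the same sum over the irregular ones. There are no collisions inside a block, so
\[
U^\top S^\top SU-I=E_1+E_2+E_2^\top+E_3,
\]
where
\[
E_1=\sum_{r\ne r'}Y_r^\top Y_{r'},\qquad E_2=\sum_{r\ne r'}Z_r^\top Y_{r'},\qquad E_3=\sum_{r\ne r'}Z_r^\top Z_{r'} .
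\]
Applying~\eqref{eq:amm} to the irregular rows gives $\E\norm{E_3}\le2\Delta\sqrt{2/m}=O(\sqrt L)$.

\paragraph{Decoupling.}
For a set $J$ of blocks other than $P_0$, write $Y_J=\sum_{r\in J}Y_r$, and define $Z_J$ likewise. Averaging over a uniformly random $J$ gives the standard identities
\begin{equation}\label{eq:decouple}
E_1=4\,\E_J[Y_{J^c}^\top Y_J],\qquad E_2=4\,\E_J[Z_{J^c}^\top Y_J].
\end{equation}
Fix $J$. Put $x=\E\norm{E_1}$, which is finite, and $\gamma=\max\{\sqrt2,\norm{Y_J}\}$. The blocks are independent and centered, so Jensen's inequality gives $\E\norm{Y_J}\le\E\norm{\sum_rY_r}$. Also $\norm{\sum_rY_r}^2\le1+\norm{E_1}$. Therefore
\begin{equation}\label{eq:gamma}
\E\gamma\le3\sqrt{1+x}.
\end{equation}
Write $Y_J=B+B'$, where $B$ keeps the rows of squared norm at most $2L$ and $B'$ keeps the others. Note that $\norm B\le\gamma$.

\paragraph{1. Long rows.}
A fixed row of $Y_J$ is a sum $\xi=\sum_{r\in J}\xi_r$ of independent symmetric vectors. By Lemma~\ref{lem:basic}, $\sum_r\norm{\xi_r}^2\le L$. The matrices $\Sigma_r=\E\xi_r\xi_r^\top$ satisfy $\sum_r\Sigma_r\preceq I/m$. Hence $D=\sum_{r\ne r'}\langle\xi_r,\xi_{r'}\rangle$ has
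\[
\E D^2=2\sum_{r\ne r'}\tr(\Sigma_r\Sigma_{r'})\le2k/m^2 .
\]
If $\norm\xi^2>2L$, then $D>L$, and so $\norm\xi^2\le2D\le2D^2/L$. Summing over the $m$ rows gives $\E\norm{B'}_F^2\le4k/(mL)\le4$.

Conditionally on the blocks in $J$, the remaining signs are independent and each remaining $\pi(i)$ is uniform. So both $Y_{J^c}^\top B'$ and $Z_{J^c}^\top B'$ have conditional expected squared Frobenius norm at most $(k/m)\norm{B'}_F^2$. Both therefore have expected operator norm at most $2\sqrt L$.

\paragraph{2. Regular rows against short rows.}
Condition on the blocks in $J$. Apply Lemma~\ref{lem:key} to the regular indices in the blocks of $J^c$, with $b_j$ the rows of $B/\gamma$. Its hypotheses on $\pi$ hold by Lemma~\ref{lem:basic}. The conditional expectation of $\norm{Y_{J^c}^\top B}$ is thus at most $C\gamma\sqrt L$.

Together with part 1, \eqref{eq:decouple} and~\eqref{eq:gamma}, this gives $x\le C\sqrt{L(1+x)}$. Since $L\le2$, we conclude that $x=O(\sqrt L)$, and that $\E\gamma=O(1)$ for every $J$.

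\paragraph{3. Irregular rows against short rows.}
Condition on the blocks in $J$ again. Let $H=Z_{J^c}^\top B$, and let $B_j$ denote the rows of $B$. With sums over the irregular indices in the blocks of $J^c$,
\[
HH^\top=\sum_i\norm{B_{\pi(i)}}^2u_iu_i^\top+H_0,\qquad H_0=\sum_{i\ne i'}g_ig_{i'}\langle B_{\pi(i)},B_{\pi(i')}\rangle u_iu_{i'}^\top .
\]
The first sum has norm at most $2L$. By~\eqref{eq:spread},
$\E\langle B_{\pi(i)},B_{\pi(i')}\rangle^2\le\omega^2\norm{BB^\top}_F^2\le\omega^2k\gamma^4$.
Computing as in the proof of~\eqref{eq:amm}, we get $\E\norm{H_0}_F^2\le2(2\Delta)^2\omega^2k\gamma^4$.

Since $\Delta\sqrt k/m\le L$, the conditional expectation of $\norm H^2$ is $O(L\gamma^2)$. Hence $\E\norm H\le C\sqrt L\,\E\gamma=O(\sqrt L)$. By part 1 and~\eqref{eq:decouple}, $\E\norm{E_2}=O(\sqrt L)$, which completes the proof.\qed

\section{Missing Proofs for Low-Rank Approximation}\label{app:lra}
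\subsection{Proof of Theorem~\ref{thm:fixed}}
We follow the scheme of~\cite{Sar,CW}, which combines an embedding with a matrix product bound. An extra truncation deals with the top directions that the head scores do not cover.

Assume $m\ge T+\Delta^2+k$, since otherwise the bound is trivial. Split the top $k$ left singular vectors into $U_1$, those with $\sigma_j^2>\lambda$, and $U_2$, the rest. If one part is empty, its terms below are absent. Let $R=(I-U_1U_1^\top)A$. Then
\[
\norm R_F^2\le\OPT+k\lambda=2\,\OPT,\qquad U_1^\top R=0,\qquad U_2^\top R=U_2^\top A,\qquad\norm{U_2^\top A}^2\le\lambda .
\]
Put $Y=SU_1$, $F=SU_2$, and $G_l=U_l^\top(S^\top S-I)R$ for $l=1,2$.

The squared row norms of $U_1$ are at most $h_i(A)$. By Theorem~\ref{thm:embed} and Markov's inequality, the event $\norm{Y^\top Y-I}\le1/2$ fails with probability $O((\sqrt T+\Delta+\sqrt k)/\sqrt m)$. Assume that it holds.

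Let $Q$ project onto the eigenvectors of $F^\top F$ with eigenvalue at most $2$. Then $\norm{QF^\top}^2\le2$ and $\rank(I-Q)\le\norm{F^\top F-I}_F^2$. Define
\[
X_1=(Y^\top Y)^{-1}Y^\top SA,\qquad X_2=QF^\top(SA-YX_1).
\]
The matrix $U_1X_1+U_2X_2$ has rank at most $k$, and its rows lie in $\row(SA)$. Put $\Gamma=(Y^\top Y)^{-1}G_1$. Substituting $SA=YU_1^\top A+SR$ gives
\[
X_1-U_1^\top A=\Gamma,\qquad X_2-U_2^\top A=-(I-Q)U_2^\top A+QG_2-QF^\top Y\Gamma .
\]
We have $\norm\Gamma_F^2\le4\norm{G_1}_F^2$ and $\norm{QF^\top Y}^2\le3$. The columns of $A-A_k$ are orthogonal to $U_1$ and $U_2$, so
\begin{align*}
\cost(S,A)-\OPT&\le\norm{X_1-U_1^\top A}_F^2+\norm{X_2-U_2^\top A}_F^2\\
&\le40\norm{G_1}_F^2+3\norm{G_2}_F^2+3\lambda\norm{F^\top F-I}_F^2 .
\end{align*}
By~\eqref{eq:amm}, the unconditional expectation of the last line is at most $166\,(k/m)\,\OPT$. If $\OPT=0$, that line vanishes. Otherwise it exceeds $\eps\,\OPT$ with probability at most $166k/(\eps m)$.\qed

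\subsection{Proof of Theorem~\ref{thm:main}}
Let $\rho=(\kappa+k/\eps)/m$. We may assume $\rho\le1$. Then $\kappa\le\min\{m,4k^2\}$, and so $\sqrt\kappa\le N\le2\sqrt m$. Let $A^{(N+1)}=A$ be the test matrix, and write $h^t=h(A^{(t)})$.

Let $p^*$ attain the minimum in the definition of $\kappa$. For any $N'\le N+1$, we have $\max_{t\le N'}h^t\le p^*+\sum_{t\le N'}(h^t-p^*)_+$ coordinatewise. Hence
\begin{equation}\label{eq:max}
\E\Big\lVert\max_{t\le N'}h^t\Big\rVert_1\le\kappa+N'\sqrt\kappa .
\end{equation}
For the learned $p$, this gives $\E T\le\kappa+2\sqrt{m\kappa}\le3m\sqrt\rho$.

In each coordinate $i$, at most one of the $N+1$ matrices is strictly larger than all the others. Therefore
\[
\sum_{t=1}^{N+1}\Big(h_i^t-\max_{t'\ne t}h_i^{t'}\Big)_+\le\max_{t\le N+1}h_i^t .
\]
The $N+1$ terms on the left have the same expectation, and the last one is $(h_i(A)-p_i)_+$. Summing over $i$ and using~\eqref{eq:max}, we obtain
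\[
\E\Delta\le\frac\kappa{N+1}+\sqrt\kappa\le2\sqrt\kappa .
\]
Apply Theorem~\ref{thm:fixed} conditionally on all $N+1$ matrices, and take expectations. The failure probability is at most $C(\sqrt3\,\rho^{1/4}+3\sqrt\rho+\rho)=O(\rho^{1/4})$.\qed

\section{Lower Bounds}\label{app:lower}
We begin with a form of the birthday bound that holds for any placement.

\begin{lemma}\label{lem:birthday}
Take $n'\ge2M$ vectors in $\R^M$, each with at most one non-zero entry. A uniformly random $t$-subset of them is linearly independent with probability at most $\exp(-t(t-1)/(4M))$.
\end{lemma}
\begin{proof}
Assume $t\le M$, as otherwise the probability is $0$. Let $n_j$ of the vectors be non-zero in coordinate $j$. The number of independent $t$-subsets is the $t$-th elementary symmetric polynomial of $n_1,\dots,n_M$. By Maclaurin's inequality, it is at most $\binom Mt(n'/M)^t$. So the probability is at most $\prod_{j<t}\frac{1-j/M}{1-j/n'}$. Since $1-j/M\le(1-j/(2M))^2$ and $n'\ge2M$, the $j$-th factor is at most $1-j/(2M)\le e^{-j/(2M)}$.
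\end{proof}

For $H\subseteq[n]$ with $|H|\le k$, let $A_H$ have the first $|H|$ standard basis vectors as its rows in $H$, and zeros elsewhere. Then $\OPT(A_H)=0$, and $h(A_H)$ is the indicator of $H$. A sketch succeeds on $A_H$ exactly when its columns in $H$ are independent.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part 1, it suffices by averaging to treat a fixed $S$. We give one distribution for each term of the maximum.

\emph{The term $\kappa_0/2$.} Let $n=\kappa_0$ and let $A=A_H$ for a uniform $k$-subset $H$. Then $\kappa(\D)\le n=\kappa_0$. If $M\le\kappa_0/2$, Lemma~\ref{lem:birthday} bounds the success probability by $\exp(-k(k-1)/(2\kappa_0))\le1/e$.

\emph{The term $k/(12\eps)$.} This part holds for dense sketches too. Let $r=\lceil1/(2\eps)\rceil\ge2$ and $n=kr$. Let the $k$ columns of $U$ have fixed disjoint supports of size $r$, filled with independent uniform entries $\pm r^{-1/2}$. Set $A=(I+nUU^\top)^{1/2}$. Then $\OPT=n-k$ and $\lambda=r-1\in[1,n)$. Hence $h_i(A)=1/r$ for all $i$, and $\kappa(\D)\le k$.

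The cost depends only on $\row(S)$, so we may assume that $S$ has at most $M$ orthonormal rows. Put $Y=SU$. The projection onto $\row(SA)$ is $\Pi=AS^\top(SA^2S^\top)^{-1}SA$, and
\[
U^\top\Pi U=(1+n)Y^\top(I+nYY^\top)^{-1}Y .
\]
Any orthogonal projection $\Pi'\preceq\Pi$ of rank at most $k$ has $\tr(\Pi'A^2)\le k+n\tr(U^\top\Pi U)$. Also $\norm A_F^2=n+nk$. Writing $y_1,\dots,y_k$ for the eigenvalues of $Y^\top Y$, we get
\[
\cost(S,A)-\OPT\ge n\big(k-\tr(U^\top\Pi U)\big)=\sum_{j=1}^k\frac{n(1-y_j)}{1+ny_j}.
\]
Since $\E UU^\top=(k/n)I$, the average of the $y_j$ has expectation at most $M/n$. If $M\le k/(12\eps)\le n/6$, this average is at most $1/2$ with probability at least $2/3$. The summand is convex and decreasing in $y_j$. So on that event, the excess is at least $kn/(n+2)\ge k/2>\eps k(r-1)=\eps\,\OPT$.

\emph{Part 2.} Draw a uniform $\kappa_0$-subset $G\subseteq[n]$. Let $\D_G$ be the law of $A_H$ for a uniform $t$-subset $H\subseteq G$. Taking $p$ to be the indicator of $G$ shows $\kappa(\D_G)\le\kappa_0$.

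Suppose that the learner sees at most $\kappa_0/(8t)$ samples, and let $G_0$ be the union of their row supports. Then $|G_0|\le\kappa_0/8$. By Markov's inequality, the test set $H$ has $t'=|H\setminus G_0|\ge t/2$ with probability at least $3/4$. In that case $t'\ge4\sqrt M$, and so $t'(t'-1)\ge12M$.

Condition on the samples, the learner's randomness and $H\cap G_0$, but not on $G$. By symmetry, $H\setminus G_0$ is a uniform $t'$-subset of $[n]\setminus G_0$, a set of size at least $2M$. By Lemma~\ref{lem:birthday}, the overall success probability is at most $1/4+e^{-3}<1/2$. The same bound then holds for some fixed $G$.
\end{proof}

\section{The Spiked Covariance and Zipfian Models}\label{app:models}
We prove Corollary~\ref{cor:models}. The estimates for the classical sketch adapt the balls-and-bins arguments of~\cite{Liu}. They use that $\cost(S,A)$ is at least the total squared distance of the rows $a_i$ of $A$ from $\row(SA)$.

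\subsection{Spiked covariance}
\paragraph{Predictability.}
Let $n'=n-s$. If $n'<8C_2^2k$, then $\kappa\le n=O(k)$. Otherwise, let $W$ be the submatrix of unit rows. By Lemma~\ref{lem:subg} and $d\ge4k$, with probability at least $1-2e^{-4k}$,
\[
\OPT(A)\ge n'-k\norm W^2\ge n'-2kn'/d-2C_2^2k\ge n'/4 .
\]
We always have $\lambda h_i(A)\le\norm{a_i}^2$. So on this event, every unit row has $h_i\le4k/n'$. Take $p_i=\min\{1,4k/n'\}$ on the unit rows and $p_i=1$ on the others. This gives $\kappa\le5k+(4ke^{-4k})^2=O(k)$.

\paragraph{The classical sketch.}
The expected number of buckets that hold exactly two rows of norm $\ell$ is
\[
\binom s2\frac1M\Big(1-\frac1M\Big)^{s-2}\ge\frac{s^2}{4eM}.
\]
Fix $S_C$ and such a bucket, with long rows $i$ and $i'$. Put $x=g_ia_i+g_{i'}a_{i'}$ and $y=g_ia_i-g_{i'}a_{i'}$. Conditionally on $x$ and the other rows, $\row(S_CA)$ is fixed, and $y$ is uniform on a sphere in $x^\perp$. The expected squared distance of $y$ from $\row(S_CA)$ is therefore at least $(1-M/(d-1))\,\E\norm y^2\ge\ell^2$.

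The squared distances of $a_i$ and $a_{i'}$ sum to at least half that of $y$. Summing over the buckets gives $\E\,\cost(S_C,A)\ge\ell^2s^2/(8eM)$.

\subsection{Zipfian squared row norms}
\paragraph{Predictability.}
The matrix $AA^\top$ is a fixed diagonal matrix, so $h(A)$ is deterministic. Taking $p=h(A)$ gives $\kappa\le2k$.

\paragraph{The classical sketch.}
Number the rows so that their squared norms satisfy $w_1\ge w_2\ge\cdots$. Row $j$ lies in group $i$ when $2^{i+1}<j+4\le2^{i+2}$, so $w_j=\Theta(n^2/j^2)$.

By orthogonality, the rows of one bucket have total squared projection $\sum w_j^2/\sum w_j\le\max w_j$ onto $\row(S_CA)$. Hence, as observed in~\cite{Liu}, the loss is at least the total weight of the rows that share a bucket with an earlier row. For $j\le k\le M$, row $j$ does so with probability $1-(1-1/M)^{j-1}\ge(j-1)/(2M)$. Therefore
\[
\E\,\cost(S_C,A)\ge\sum_{j\le k}\frac{(j-1)w_j}{2M}=\Omega\Big(\frac{n^2\log k}M\Big).
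\]

\subsection{The learned sketch}
Let $\Xi$ be the total squared norm of all rows except the $k-1$ longest, so that $\OPT\le\Xi$. In the spiked model $\Xi\le n$, and in the Zipfian model $\Xi=O(n^2/k)$.

If $M\ge C_0k$ for a sufficiently large constant $C_0$, run Algorithm~\ref{alg} with $m=\lfloor M/2\rfloor$. Since $\kappa=O(k)$, Theorem~\ref{thm:main} with $\eps=1$ gives $\cost(S_L,A)\le2\Xi$ with probability $0.99$.

If $k\le M<C_0k$, give private buckets to the $k-1$ longest rows of one training matrix, and put all other rows in one further bucket. The row norms are the same in every input, so $\cost(S_L,A)\le\Xi$.

Dividing by the two lower bounds on $\E\,\cost(S_C,A)$ completes the proof.\qed

\end{document}
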